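# Localized Basic Inequalities for Mirror Descent, with Risk Comparisons Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare early-stopped mirror descent, run with an arbitrary strongly convex potential, to the estimator that uses the same potential as a penalty. Consider well-specified logistic regression with Gaussian features, and any penalty level. We prove that mirror descent with small steps and a deterministic stopping time has, with high probability, excess risk at most a constant times the expected excess risk plus generalization gap of the penalized estimator, up to a term of order $1/n$. The constant depends only on a bound for the variances of the true and initial linear predictors. It does not depend on the potential, the dimension or the feature covariance.

The proof rests on a deterministic localized basic inequality, which requires neither a quadratic nor a convex loss. For sub-Gaussian features and smooth losses with locally quadratic risk, it gives fast rates for the last iterate. These include sparse and low-rank rates under well-conditioned designs, and they extend to some nonconvex losses on bounded domains. For convex Lipschitz losses we prove a corresponding bound for one pass of averaged stochastic mirror descent.

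## 1 Introduction

A convex regularizer $g$ can be applied to a training loss $f$ in two ways. The explicit way is to compute
$$
\hat\theta_\lambda=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \big(f(\theta)+\lambda g(\theta)\big). \tag{1}
$$
The implicit way is to run mirror descent on $f$ with potential $g$ and step size $\eta$, and to stop at iteration $T$. Suppose that $g$ has minimum value zero at the initial point $\theta_0$, and write $\lambda_T=1/(\eta T)$. For smooth convex $f$, Paik, Zhou, Telgarsky and Tibshirani (2025) base their analysis on the *basic inequality*
$$
f(\theta_T)-f(z)\le \lambda_T\big(g(z)-D_g(z,\theta_T)\big), \tag{2}
$$
where $D_g$ is the Bregman divergence and $z$ is any reference point. Its explicit counterpart is
$$
f(\hat\theta_\lambda)-f(z)\le\lambda\big(g(z)-g(\hat\theta_\lambda)\big). \tag{3}
$$

They use (2) and (3) to obtain matching bounds of order $n^{-1/2}$ for generalized linear models (GLMs). They ask for refinements that give fast rates, and for extensions to stochastic and nonconvex problems. They also observe that the two methods reach nearly the same risk in experiments with Gaussian features, although their theory does not compare the risks directly.

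The difficulty is visible in the two displays. Fast rates for (1) come from cancellation between $g(z)$ and $g(\hat\theta_\lambda)$, which confines the error to a small cone. Inequality (2) has no term $g(\theta_T)$, and so does not supply this cancellation.

We show that the iterates nevertheless stay in such a cone. For logistic regression with Gaussian features and bounded signal strength, this leads to the high-probability comparison
$$
\text{excess risk of }\theta_T\ \lesssim\ \text{excess risk of }\hat\theta_\lambda\ +\ \text{generalization gap of }\hat\theta_\lambda\ +\ \frac1n . \tag{4}
$$
It holds for every strongly convex $g$, with small steps and $\lambda_T$ a constant multiple of $\lambda$, whenever the right side is below a constant. Otherwise $\theta_0$ already satisfies it.

### 1.1 Summary of contributions

- *A localized basic inequality.* If the gradient of $f$ is close, on a restricted set, to that of a locally quadratic function, then the iterates satisfy a cone condition. They also approach the reference point at rate $1/T$ (Section 2).
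- *Risk bounds and comparisons.* For sub-Gaussian features and smooth losses with locally quadratic risk, we bound the risk of the last iterate through a local Gaussian width. For convex losses and Gaussian single-index data, the performance of $\hat\theta_\lambda$ controls that width, which proves (4) (Section 3).
- *Fast rates.* Under well-conditioned designs, exponentiated gradient descent attains the rate $k\log(nd)/n$ for $k$-sparse targets. A nuclear norm potential attains the usual low-rank rate (Section 4).
- *Stochastic gradients.* For convex Lipschitz losses, one averaged pass over the data attains the same bound, up to the square of the usual step size term (Section 5).

The deterministic results are proved in the main text, and the others in the appendix.

### 1.2 Related work

Gradient descent and ridge regression have been compared on individual least squares problems by Ali et al. (2019) and Wu et al. (2025b), using spectral arguments. For general potentials and squared loss, Vaškevičius et al. (2020) and Wegel et al. (2025) give localized risk bounds. Berthier (2025) relates averaged trajectories of diagonal linear networks to the lasso path. For other losses, sharp analyses have concentrated on Euclidean or kernel geometry (Wei et al., 2017; Wu et al., 2025a; Buna et al., 2026).

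Our proofs borrow three ideas. Tracking a Euclidean norm in the dual space is familiar from Bregman iteration (Burger et al., 2007) and from dual averaging for least squares (Flammarion and Bach, 2017). Using a slow rate to control linearization error goes back to analyses of averaged stochastic gradient descent (Polyak and Juditsky, 1992; Bach, 2014). Cone conditions for iterates were used by Agarwal et al. (2012a), in algorithms where an explicit constraint or penalty enforces them. Here the cone condition must come from the dynamics.

## 2 Basic inequalities

Throughout, $g:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and strongly convex, with minimizer $\theta_0$. Its modulus of strong convexity may be arbitrarily small. In this section $f$ is continuously differentiable and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Mirror descent

Starting from $p_0=0$, we consider
$$
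p_{t+1}=p_t-\eta\nabla f(\theta_t),\qquad \theta_{t+1}=\operatorname*{argmin}_\theta\big(g(\theta)-\langle p_{t+1},\theta\rangle\big), \tag{5}
$$
so that $p_t\in\partial g(\theta_t)$. For a Legendre potential with no further constraint, this is ordinary mirror descent. It includes gradient descent and exponentiated gradient descent. If further constraints are built into $g$, it is the dual averaging variant. We require that
$$
g-\eta f\ \text{ is convex}. \tag{6}
$$
This holds when $g$ is $\alpha$-strongly convex, $f$ is $L$-smooth in the same norm, and $\eta\le\alpha/L$.

The following one-step form of (2) does not need $f$ to be convex.

**Lemma 1.** *Assume (6). For $z\in\operatorname{dom}g$, put*
$$
E_t=g(z)-g(\theta_t)-\langle p_t,z-\theta_t\rangle\ge0,\qquad \Phi_t=E_t+\eta\big(f(\theta_t)-f(z)\big).
$$
*Then $f(\theta_t)$ is nonincreasing, and $\Phi_{t+1}\le\Phi_t-\eta\langle\nabla f(\theta_t),\theta_t-z\rangle$.*

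*Proof.* By (5),
$$
E_{t+1}-E_t=\eta\langle\nabla f(\theta_t),z-\theta_{t+1}\rangle-\big[g(\theta_{t+1})-g(\theta_t)-\langle p_t,\theta_{t+1}-\theta_t\rangle\big]. \tag{7}
$$
By (6), the bracket is at least $\eta[f(\theta_{t+1})-f(\theta_t)-\langle\nabla f(\theta_t),\theta_{t+1}-\theta_t\rangle]$. This proves the inequality. Taking $z=\theta_t$ in it gives monotonicity. ∎

### 2.2 A localized basic inequality

Given $z\in\operatorname{dom}g$ and $\lambda,\delta>0$, define the local set
$$
U=\big\{u:\ \|u\|\le\delta,\ \ \lambda(g(z+u)-g(z))\le\delta^2\big\}. \tag{8}
$$
The next theorem compares $f$ with a function $W$, which will later be the recentered population risk.

**Theorem 1.** *Let $1\le R\le\kappa$ and $N\ge1$. Put $M=300\kappa^7N^2$ and $c=1/(100M)$. Let $\lambda>0$ and $0<\delta\le c$, and let $W$ be continuously differentiable with $W(0)=0$. Assume the following.*

1. *We have $\|\theta_0-z\|\le R$, and some $q\in\partial g(z)$ satisfies $\lambda\|q\|\le\delta$.*
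2. *For $\|u\|\le R$, we have $\langle\nabla W(u),u\rangle\ge\|u\|^2/\kappa$ and $\|\nabla W(u)-u\|\le\kappa\|u\|^2$.*
3. *We have $|\langle\nabla f(z+u)-\nabla W(u),u'\rangle|\le N\delta^2$ for all $u'\in U$ and all $u$ in*
$$S=\{u:\|u\|\le R,\ \lambda(g(z+u)-g(z))\le18\kappa^4\delta\}.$$
4. *Either $\operatorname{dom}g$ lies within distance $R$ of $z$, or $f$ is convex and $W(u)\ge W(\theta_0-z)+1$ whenever $\|u\|=R$.*

*Suppose that (6) holds and $\eta\lambda\le c\delta$. Then for every $T\ge2$ with $\lambda_T\ge\lambda/c$,*
$$
\lambda\big(g(\theta_T)-g(z)\big)\le17\kappa^3\delta\|\theta_T-z\|+\delta^2 \tag{9}
$$
*and*
$$
\|\theta_T-z\|\le400\kappa^6\,\frac{\lambda_T}{\lambda}\,\delta. \tag{10}
$$

*Proof.* Replacing $(g,\eta)$ by $(\lambda g,\lambda\eta)$ leaves the iterates $\theta_t$ unchanged, so take $\lambda=1$. Write $\tau=\eta T\le c$ and $u_t=\theta_t-z$, and define
$$
D(u)=g(z+u)-g(z)-\langle q,u\rangle\ge0,\qquad \rho(u)=D(u)+\delta\|u\|+\delta^2 .
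$$

**Step 1:** *Splitting the gradient error.* Let $\xi(u)=\nabla W(u)-\nabla f(z+u)$. If $\rho(u')<\infty$, convexity of $g$ shows that $\delta^2u'/\rho(u')\in U$. Hence
$$
|\langle\xi(u),u'\rangle|\le N\rho(u')\qquad\text{for all }u\in S,\ u'\in\mathbb R^d. \tag{11}
$$
The set $S$ is convex and contains $0$ and $u_0$. On $S$ we have $\rho\le21\kappa^4\delta$. Integrating (11) along a ray gives
$$
|f(z+u)-f(z)-W(u)|\le N\rho(u)<\tfrac12\qquad\text{for }u\in S. \tag{12}
$$

Fix $u\in S$. By (11), the convex function $u'\mapsto N(D(u')+\delta^2)-\langle\xi(u),u'\rangle$ lies above the continuous concave function $-N\delta\|u'\|$. By separation, an affine function $b-\langle\xi'',u'\rangle$ lies between them. Necessarily $b\ge0$ and $\|\xi''\|\le N\delta$. Thus
$$
\xi(u)=\xi'+\xi'',\qquad\|\xi''\|\le N\delta,\qquad\langle\xi',u'\rangle\le N(D(u')+\delta^2)\ \text{ for all }u'. \tag{13}
$$

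**Step 2:** *Tracking the accumulated gradient.* Suppose $t\le T$ and $u_0,\dots,u_{t-1}\in S$. Split $\xi(u_s)=\xi_s'+\xi_s''$ as in (13), and set
$$
v_t=q+\eta\sum_{s<t}\big(\nabla W(u_s)-\xi_s''\big).
$$
Then $p_t-q=-v_t+\eta\sum_{s<t}\xi'_s$. Also $\langle p_t-q,u_t\rangle=D(u_t)+E_t$. Since $\tau N\le1/2$, (13) gives
$$
\tfrac12D(u_t)+E_t\le-\langle v_t,u_t\rangle+\tfrac12\delta^2. \tag{14}
$$

**Step 3:** *Keeping the iterates in the cone.* We prove by induction on $t\le T$ that
$$
u_0,\dots,u_{t-1}\in S\qquad\text{and}\qquad\|v_0\|,\dots,\|v_t\|\le8\kappa^3\delta.
$$
This holds for $t=0$, since $v_0=q$. Assume it for $t$. By (14), for $s\le t$,
$$
g(\theta_s)-g(z)\le17\kappa^3\delta\|u_s\|+\delta^2,\qquad\rho(u_s)\le17\kappa^3\delta\|u_s\|+2\delta^2. \tag{15}
$$

We first check that $\|u_t\|\le R$. Only the convex case of condition 4 needs an argument. If $\|u_t\|>R$, then $\tilde u=Ru_t/\|u_t\|$ belongs to $S$, by (15) and convexity of $g$. By (12) and condition 4,
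$$
f(z+\tilde u)>\max\{f(z),f(\theta_0)\}\ge\max\{f(z),f(\theta_t)\}.
$$
This contradicts convexity of $f$. So $\|u_t\|\le R$, and (15) gives $u_t\in S$.

By (15) and Young's inequality, $N\rho(u_s)\le\|u_s\|^2/(4\kappa)+M\delta^2$. Condition 2 gives $\|u\|^2/(2\kappa)\le W(u)\le\kappa^2\|u\|^2$ for $\|u\|\le R$. Combining these facts with (11), (12) and Lemma 1, we obtain for $s\le t$
$$
\frac{\|u_s\|^2}{4\kappa}-M\delta^2\le f(\theta_s)-f(z)\le2\kappa^2\|u_s\|^2+M\delta^2, \tag{16}
$$
$$
\Phi_{s+1}\le\Phi_s-\frac{\eta}{2\kappa}\|u_s\|^2+\eta M\delta^2. \tag{17}
$$
Now $E_0=g(z)-g(\theta_0)\le\|q\|\|u_0\|\le\kappa\delta$. Summing (17), and using (16) at times $0$ and $t$, yields
$$
\frac\eta{2\kappa}\sum_{s<t}\|u_s\|^2\le\kappa\delta+2\kappa^4\eta+(2\eta+\tau)M\delta^2\le1.1\,\kappa\delta .
$$
Since $\eta\|u_t\|^2\le c\kappa^2\delta$, it follows that
$$
\eta\sum_{s\le t}\|u_s\|^2\le3\kappa^2\delta. \tag{18}
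$$

Although (18) is only a slow rate, it bounds the total linearization error. Write
$$
v_{s+1}=(v_s+\eta u_s)+\eta(\nabla W(u_s)-u_s)-\eta\xi_s'',
$$
and let $m_s=\max\{\|v_s\|,\delta\}$. By (14), $2\langle v_s,u_s\rangle\le\delta^2$. As $\eta\le\delta$,
$$
\|v_s+\eta u_s\|\le\sqrt{m_s^2+\eta\delta^2+\eta^2\|u_s\|^2}\le m_s+\tfrac\eta2\big(\delta+\|u_s\|^2\big).
$$
Therefore $m_{s+1}\le m_s+2\eta N\delta+2\kappa\eta\|u_s\|^2$. For $t<T$, (18) now gives
$$
m_{t+1}\le\delta+2cN\delta+6\kappa^3\delta\le8\kappa^3\delta .
$$
This completes the induction, and (15) proves (9).

**Step 4:** *Passing to a fast rate.* Let $b=100\kappa^4/\tau$, so that $b^2\ge4\kappa M$. Suppose that $\|u_t\|\ge b\delta$ for every $t\le T$. By (14) and (16),
$$
0\le\Phi_t\le8\kappa^3\delta\|u_t\|+\tfrac12\delta^2+c\delta\big(2\kappa^3\|u_t\|+M\delta^2\big)\le10\kappa^3\delta\|u_t\|.
$$
Hence (17) gives
$$
\Phi_{t+1}\le\Phi_t-\frac{\eta}{4\kappa}\|u_t\|^2\le\Phi_t-\frac{\eta\,\Phi_t^2}{400\kappa^7\delta^2}.
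$$
Taking reciprocals shows that $\Phi_t\le400\kappa^7\delta^2/(\eta t)$. In particular $\Phi_{\lceil T/2\rceil}\le800\kappa^7\delta^2/\tau$.

At least $T/3$ steps remain. Together they decrease $\Phi$ by at least $\tau b^2\delta^2/(12\kappa)>800\kappa^7\delta^2/\tau$. This contradicts $\Phi_T\ge0$.

So $\|u_t\|<b\delta$ for some $t\le T$. Since $f(\theta_T)\le f(\theta_t)$, (16) gives
$$
\|u_T\|^2\le4\kappa(2\kappa^2b^2+2M)\delta^2\le10\kappa^3b^2\delta^2,
$$
which proves (10). ∎

Inequality (9) is the cone condition that one usually derives from (3). The gradient errors in condition 3 may change from one iterate to the next, and may be large in norm. They only need to have small inner products with $U$.

## 3 Generalized linear models and convex regularity

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$. For an integrable loss $\ell$, define
$$
f(\theta)=\frac1n\sum_{i=1}^n\ell(x_i^\top\theta,y_i),\qquad F(\theta)=\mathbb E\,\ell(x^\top\theta,y).
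$$
Thus $F$ is the risk at a new feature vector, whereas Paik et al. (2025) treat the features as fixed. Write $\ell'$ for the derivative in the first argument.

We fix a point $\theta^*$, a matrix $H\succ0$ and constants $K,B\ge1$. From now on $\|u\|^2=u^\top Hu$ and $\|p\|_*^2=p^\top H^{-1}p$. We make three assumptions.

- **(A1) Locally quadratic risk.** For all $u$, $\|\nabla F(\theta^*+u)-Hu\|_*\le K\|u\|^2$.
- **(A2) Tails and smoothness.** For all $u$, $\|x^\top u\|_{\psi_2}\le K\|u\|$. The function $\ell'(\cdot,y)$ is $K$-Lipschitz, and $\|\ell'(x^\top\theta^*,y)\|_{\psi_2}\le K$.
- **(A3) Global shape.** We have $\|\theta_0-\theta^*\|\le B$. Either $\ell(\cdot,y)$ is convex, or else $\operatorname{dom}g$ lies within distance $B$ of $\theta^*$ and $\langle\nabla F(\theta^*+u),u\rangle\ge\|u\|^2/K$ for $\|u\|\le B+1$.

Below, $c,c_0,C$ denote positive constants that depend only on $K$ and $B$, and may change between statements. The next lemma gives a convex and a nonconvex example. Let $\sigma(m)=1/(1+e^{-m})$, $\Sigma=\mathbb E[xx^\top]\succ0$ and $\|u\|_\Sigma^2=u^\top\Sigma u$.

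**Lemma 2.** *Suppose that $y\in\{0,1\}$, that $\|x^\top u\|_{\psi_2}\le K_0\|u\|_\Sigma$ for all $u$, and that $\|\theta^*\|_\Sigma,\|\theta_0\|_\Sigma\le b$. In each of the following cases, (A1)–(A3) hold with $K$ and $B$ depending only on $K_0$ and $b$.*

1. *The loss is $\ell(m,y)=\log(1+e^m)-ym$, and $\theta^*$ minimizes $F$.*
2. *The loss is $\ell(m,y)=\frac12(y-\sigma(m))^2$, we have $\mathbb E[y\mid x]=\sigma(x^\top\theta^*)$, and $\|\theta\|_\Sigma\le b$ on $\operatorname{dom}g$.*

Let $w(V)=\mathbb E\sup_{u\in V}\langle\zeta,u\rangle$, with $\zeta\sim N(0,H)$, be the Gaussian width. We call $(\lambda,\delta)$ **$K$-admissible** if $\delta\ge n^{-1/2}$ and there are $z$ and $q\in\partial g(z)$ such that
$$
\|z-\theta^*\|\le\delta,\qquad\lambda\|q\|_*\le\delta,\qquad w(U)\le K\sqrt n\,\delta^2, \tag{19}
$$
with $U$ as in (8). The first two conditions control bias and the third controls noise. Conditions of this type are standard in upper bounds for penalized estimators (Negahban et al., 2012; Lecué and Mendelson, 2018).

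### 3.1 Risk analysis: explicitly regularized solution

To compare actual risks, we need a converse to those upper bounds. Define
$$
\mathcal R(\lambda)=\mathbb E\big[F(\hat\theta_\lambda)-F(\theta^*)\big]+\mathbb E\big[F(\hat\theta_\lambda)-f(\hat\theta_\lambda)\big],
$$
the expected excess risk plus the expected generalization gap. The converse uses one more assumption.

- **(A4) Gaussian features and noisy responses.** The loss is convex and $x\sim N(0,\Sigma)$. The law of $y$ given $x$ depends only on $x^\top\beta$ for some $\beta$. Also $\mathbb E|\ell'(x^\top\theta^*,y)|\ge1/K$.

**Proposition 1.** *Assume (A1)–(A4). If $\lambda,r>0$ satisfy $\mathcal R(\lambda)+1/n\le r^2\le c_0$, then $(\lambda,6K^3r)$ is $C$-admissible.*

### 3.2 Risk analysis: early-stopped mirror descent

For mirror descent, admissibility is sufficient, and (A4) is not needed.

**Proposition 2.** *Assume (A1)–(A3), and let $(\lambda,\delta)$ be $K$-admissible with $\delta\le c$. With probability at least $1-2e^{-n\delta^2}$,*
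$$
F(\theta_T)-F(\theta^*)\le C\Big(\frac{\lambda_T}{\lambda}\Big)^2\delta^2
$$
*simultaneously for all $\eta\le c\delta/\lambda$ satisfying (6) and all $T\ge2$ with $\lambda_T\ge\lambda/c$.*

The two propositions combine into our main result.

**Theorem 2.** *Assume (A1)–(A4). Let $\lambda>0$ and $\nu\ge1$ satisfy $\mathcal R(\lambda)+\nu/n\le c_0$. With probability at least $1-2e^{-\nu}$, the following holds for every $T\ge\sqrt n$ such that the step size $\eta=c/(\lambda T)$ satisfies (6):*
$$
F(\theta_T)-F(\theta^*)\le C\Big(\mathcal R(\lambda)+\frac\nu n\Big). \tag{20}
$$
*If instead $\mathcal R(\lambda)+\nu/n>c_0$, then (20) holds with $T=0$.*

*In particular, this applies to logistic regression with $x\sim N(0,\Sigma)$ and $y\mid x\sim\mathrm{Bern}(\sigma(x^\top\theta^*))$. The constants then depend only on an upper bound for $\|\theta^*\|_\Sigma$ and $\|\theta_0\|_\Sigma$.*

Condition (6) holds for all sufficiently large $T$, and the choice of $T$ may depend on the data. The elapsed time $\eta T=c/\lambda$ is deterministic. No sparsity, decomposability or spectral decay is assumed.

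**Comparison with existing literature.** For least squares with a quadratic potential, the comparisons of Ali et al. (2019) and Wu et al. (2025b) need no generalization gap, so they are stronger in that case. For general potentials, Wegel et al. (2025) compare worst-case risks over a convex body. They use squared loss and a stopping time that depends on the truth. Suggala et al. (2018) compare paths for more general losses, but require a strongly convex training loss, which rules out GLMs with $d>n$. We know of no published comparison on individual problems that covers logistic regression with general potentials.

## 4 Sparse aggregation and low-rank estimation

By Proposition 2, a rate for early stopping follows from a calculation about $g$ alone.

**Proposition 3.** *Assume (A1)–(A3). The following pairs are $C$-admissible. In parts 2 and 3, assume also that $K^{-1}I\preceq H\preceq KI$.*

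1. *(Any potential.) If $q\in\partial g(\theta^*)$, take $\delta^2=d/n$ and any $\lambda>0$ with $\lambda\|q\|_*\le\delta$.*
2. *(Exponentiated gradient descent.) Let $g=D_{\mathrm{KL}}(\cdot,\pi)$ on the simplex, with $\pi$ uniform. Let $\theta^*$ be a $k$-sparse probability vector, and let $n\ge3$. Take*
$$\lambda=\frac1{\sqrt{n\log(nd)}},\qquad\delta^2=\frac{4Kk\log(nd)}n.$$
3. *(Singular value thresholding.) Let $g(\theta)=\|\theta\|_{\mathrm{nuc}}+\frac12\|\theta\|_F^2$ on $d_1\times d_2$ matrices, and let $\theta^*$ have rank $k\ge1$. Take*
$$\lambda=\sqrt{\frac{d_1+d_2}n},\qquad\delta^2=\frac{Ck(d_1+d_2)}n.$$

In each case, if $\delta\le c$ and the step size is as in Proposition 2, the iterate at elapsed time $c/\lambda$ has excess risk $O(\delta^2)$ with probability at least $1-2e^{-n\delta^2}$. In parts 2 and 3 this time does not depend on $k$. Part 2 includes the nonconvex loss of Lemma 2.

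**Comparison with existing literature.** Parts 1 and 2 give random-design versions of the fast rates sought by Paik et al. (2025). Part 2 needs a sparse risk minimizer and a well-conditioned Hessian, so it is not a bound for arbitrary aggregation problems. Earlier sparse guarantees for early stopping use squared loss and restricted isometry (Vaškevičius et al., 2019), or an irrepresentable condition (Osher et al., 2016; Huang and Yao, 2018).

## 5 Stochastic mirror descent

Now replace $\nabla f(\theta_t)$ in (5) by $\ell'(x_{t+1}^\top\theta_t,y_{t+1})x_{t+1}$, and let $\bar\theta=\frac1n\sum_{t<n}\theta_t$. A single gradient error no longer satisfies condition 3 of Theorem 1. We therefore split the total error and take conditional expectations of the two pieces.

**Theorem 3.** *Assume (A1)–(A3), with $\ell$ convex and $|\ell'|\le K$. Let $g$ be $\alpha$-strongly convex in some norm, and let $G^2$ be the expected squared dual norm of $x$. Let $(\lambda,\delta)$ be $K$-admissible with $\delta\le1$, and take $\eta=c/(n\lambda)$. Then*
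$$
\mathbb E\sqrt{F(\bar\theta)-F(\theta^*)}\le C\Big(\delta+\frac{\eta G^2}{\alpha}\Big).
$$

The term $\eta G^2/\alpha$ enters the classical bound on the excess risk (Nemirovski et al., 2009). Here it enters a bound on the square root of the excess risk.

For example, in part 2 of Proposition 3 with $\|x\|_\infty\le K$, we have $\eta G^2/\alpha\le C\delta$. One pass of averaged exponentiated gradient descent then has excess risk of order $k\log(nd)/n$ in probability. Juditsky et al. (2005) obtained the rate $\sqrt{(\log d)/n}$ for this type of algorithm under weaker assumptions. Agarwal et al. (2012b) obtained sparse fast rates using restarts and explicit penalties, neither of which is used here.

## 6 Discussion

The slow rate supplied by a basic inequality is enough to control the accumulated nonlinearity of the risk. That control keeps the iterates in the cone used to analyze penalized estimators, and within this cone the same basic inequality gives a fast rate.

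Several questions remain. Our constants are large and grow with the signal strength. The bound (20) includes the generalization gap, so it is uninformative when the penalized estimator overfits benignly. Assumption (A2) excludes Poisson regression. Finally, Gaussian features are needed only in Proposition 1, so extending that proposition would extend the comparison to other designs.

## Appendix A. Definitions and standard tools

We use $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb E e^{Z^2/s^2}\le2\}$, so that $\mathbb EZ^2\le\|Z\|_{\psi_2}^2$. In the next two results, norms and widths are Euclidean, and $C$ is universal.

**Lemma A1** (Talagrand's comparison inequality; Vershynin, 2018, Sections 8.5–8.6). *Suppose a random vector $\Xi$ satisfies $\|\langle\Xi,u\rangle\|_{\psi_2}\le b\|u\|$ for all $u$. Let $V$ contain $0$ and lie in the ball of radius $r$. With probability at least $1-2e^{-\nu}$,*
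$$\sup_{u\in V}\langle\Xi,u\rangle\le Cb\big(w(V)+r\sqrt\nu\big).$$

**Lemma A2** (Dirksen, 2015, Theorem 5.5, with the majorizing measure theorem). *Let functions $h_v$ be indexed by a bounded Euclidean set $V$, with $\|h_v\|_{\psi_2}\le r$ and $\|h_v-h_{v'}\|_{\psi_2}\le b\|v-v'\|$. Put $\gamma=b\,w(V)/\sqrt n$. For $\nu\ge1$, with probability at least $1-e^{-\nu}$,*
$$
\sup_{v\in V}\Big|\frac1n\sum_{i}h_v(x_i,y_i)^2-\mathbb Eh_v^2\Big|\le C\Big(r\gamma+\gamma^2+r^2\sqrt{\frac\nu n}+r^2\frac\nu n\Big).
$$

Both (1) and (5) commute with invertible linear changes of variables. In proving Propositions 1 and 2 and Theorem 3, we therefore take $H=I$.

Put $W(u)=F(\theta^*+u)-F(\theta^*)$. By (A2), $\nabla F$ is $K^3$-Lipschitz, so $W(u)\le K^3\|u\|^2/2$. By (A1), $\langle\nabla W(u),u\rangle\ge\|u\|^2/2$ for $\|u\|\le r_0:=1/(2K)$. If $\ell$ is convex, the radial derivative of $W$ is nondecreasing. Hence, in that case, for all $u$,
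$$
\langle\nabla W(u),u\rangle\ge\tfrac12\|u\|\min\{\|u\|,r_0\},\qquad W(u)\ge\tfrac14\|u\|\min\{\|u\|,r_0\}. \tag{21}
$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

In both cases $\nabla F(\theta^*)=0$, and the first three derivatives of $\ell$ are bounded by universal constants. Take $H=\nabla^2F(\theta^*)$. In case $j\in\{1,2\}$ this equals $\mathbb E[\sigma'(x^\top\theta^*)^jxx^\top]$.

For any $\theta,u$ and $m>0$, the Cauchy–Schwarz and Chebyshev inequalities give
$$
\mathbb E\big[(x^\top u)^2\,1\{|x^\top\theta|>m\}\big]\le2K_0^2\|u\|_\Sigma^2\,\|\theta\|_\Sigma/m. \tag{22}
$$
With $\theta=\theta^*$ and $m=4K_0^2b$, we get $\frac12\sigma'(m)^2\Sigma\preceq H\preceq\Sigma$. This gives (A2) and the distance bounds in (A3). Taylor's theorem and the sub-Gaussian moment bounds give (A1).

In case 2, with $\theta=\theta^*+u$,
$$
\langle\nabla F(\theta),u\rangle=\mathbb E\big[\sigma'(x^\top\theta)\big(\sigma(x^\top\theta)-\sigma(x^\top\theta^*)\big)x^\top u\big].
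$$
The integrand is nonnegative. It is at least $\sigma'(m')^2(x^\top u)^2$ when $|x^\top\theta|$ and $|x^\top\theta^*|$ are at most $m'$. For $\|u\|\le B+1$, apply (22) to both points with $m'$ a large constant. This proves the rest of (A3). ∎

### B.2 Proof of Proposition 1

Let $J=F+\lambda g$ and $\hat J=f+\lambda g$, and let $z$ minimize $J$. Since $\mathbb E\hat J(z)=J(z)$,
$$
\mathcal R(\lambda)=\mathbb E\big[F(\hat\theta_\lambda)-F(\theta^*)\big]+\mathbb E\big[J(\hat\theta_\lambda)-J(z)\big]+\mathbb E\big[\hat J(z)-\min\hat J\big]. \tag{23}
$$
All three integrands are nonnegative. Throughout the proof, $c_0$ is taken sufficiently small.

**Step 1:** *Bounding the bias.* By (23), some point $\theta'$ satisfies both $F(\theta')-F(\theta^*)\le r^2$ and $J(\theta')-J(z)\le r^2$. By (21), $\|\theta'-\theta^*\|\le2r$.

Suppose $\|z-\theta'\|>4r$. Let $z'$ be the point of the segment $[\theta',z]$ at distance $4r$ from $\theta'$. For a function $h$, write
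$$\Delta h=\tfrac12h(\theta')+\tfrac12h(z')-h\big(\tfrac{\theta'+z'}2\big).$$
Convexity gives $\Delta F\le\Delta J\le J(\theta')-J(z)\le r^2$. On the other hand, (A1) gives $|W(u)-\frac12\|u\|^2|\le K\|u\|^3/3$. So $\Delta F\ge2r^2-144Kr^3>r^2$, a contradiction.

Thus $\|z-\theta^*\|\le6r$. The vector $q=-\nabla F(z)/\lambda$ belongs to $\partial g(z)$. With $\delta=6K^3r$, the first two conditions in (19) hold.

**Step 2:** *Finding a Gaussian vector in the gradient.* Put $\omega=w(U)/\sqrt n$. Assumptions (A1) and (A2) imply $K^{-1}I\preceq\Sigma\preceq K^2I$. Decompose $x=x^\parallel+x^\perp$, where $x^\parallel=\mathbb E[x\mid x^\top z,x^\top\beta]$. Then $x^\parallel$ is Gaussian with covariance of rank at most two, and $x^\perp$ is independent of $(x^\top z,x^\top\beta,y)$.

With $\epsilon_i=-\ell'(x_i^\top z,y_i)$, we have
$$
-\nabla f(z)=\frac1n\sum_i\epsilon_ix_i^\perp+\frac1n\sum_i\epsilon_ix_i^\parallel .
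$$
The second term has mean $-\nabla F(z)$ and total variance at most $C/n$. Its expected norm is therefore at most $C\delta$.

Given $\epsilon$, the first term has the law of $\|\epsilon\|_2\,x^\perp/n$. By (A2) and (A4),
$$\mathbb E\|\epsilon\|_2\ge\sqrt n\,\mathbb E|\epsilon_1|\ge\sqrt n\,(1/K-K^2\delta)\ge\sqrt n/(2K).$$
By Gaussian comparison, $\mathbb E\sup_{u\in U}\langle x^\perp,u\rangle\ge w(U)/\sqrt K-C\delta$, and the left side is nonnegative. Since $\delta\ge n^{-1/2}$, we conclude that
$$
\mathbb E\sup_{u\in U}\langle-\nabla f(z),u\rangle\ge c_1\omega-C\delta^2,\qquad c_1=\frac1{2K^{3/2}}. \tag{24}
$$

**Step 3:** *Bounding the width.* For $s\in[0,1]$ and $u\in U$, we have $su\in U$. Smoothness of $\ell$ gives
$$
\hat J(z)-\min\hat J\ge s\langle-\nabla f(z),u\rangle-\frac{Ks^2}{2n}\sum_i(x_i^\top u)^2-\delta^2 .
$$
Integrating the tail in Lemma A2 gives $\mathbb E\sup_{u\in U}\frac1n\sum_i(x_i^\top u)^2\le C(\delta^2+\omega^2)$. Together with (23) and (24), this yields constants $C_1,C_2$ such that
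$$
c_1s\omega-C_1(s\omega)^2\le C_2\delta^2\qquad\text{for all }s\in[0,1].
$$
Take $c_0$ so small that $C_2\delta^2<c_1^2/(4C_1)$. Then $s\omega$ never equals $c_1/(2C_1)$, so $\omega<c_1/(2C_1)$. Setting $s=1$ gives $\omega\le2C_2\delta^2/c_1$, as required. ∎

### B.3 Proof of Proposition 2

We check the conditions of Theorem 1, with $W$ as in Appendix A and $z,q$ from (19). We may assume $\delta\le1$, so $\|\theta_0-z\|\le B+1$.

In the nonconvex case, take $R=B+1$. In the convex case, take $R=8K(K^3(B+1)^2/2+1)$ and use (21). In both cases, conditions 1, 2 and 4 hold with some $\kappa\ge R$ depending only on $K$ and $B$.

For condition 3, note first that $\|\nabla F(z+u)-\nabla W(u)\|\le K^3\delta$. This difference contributes at most $K^3\delta^2$. For the remaining part, define for $u\in S$ and $u'\in U$
$$
h^\pm(x,y)=\ell'(x^\top(z+u),y)\pm x^\top u'/\delta .
$$
Then $\ell'(x^\top(z+u),y)\,x^\top u'=\frac\delta4\big((h^+)^2-(h^-)^2\big)$.

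By (A2), both families have $\psi_2$ norms at most $C$. They are also $C$-Lipschitz in $\psi_2$ as functions of $(u,u'/\delta)\in V=S\times\delta^{-1}U$. Convexity of $g$ gives $S\subseteq(18\kappa^4/\delta)U$, so $w(V)\le C\sqrt n\,\delta$.

Apply Lemma A2 to each family with $\nu=n\delta^2$. With probability at least $1-2e^{-n\delta^2}$,
$$
\sup_{u\in S,\,u'\in U}|\langle\nabla f(z+u)-\nabla F(z+u),u'\rangle|\le C\delta^2 .
$$
So condition 3 holds with $N$ depending only on $K$ and $B$, on an event that does not involve $\eta$ or $T$.

Take $c$ from Theorem 1. The result follows from (10), the bound $\|z-\theta^*\|\le\delta$, and $W(u)\le K^3\|u\|^2/2$. ∎

### B.4 Proof of Theorem 2

Let $r^2=\mathcal R(\lambda)+\nu/n$ and $\delta=6K^3r$. By Proposition 1, $(\lambda,\delta)$ is $C$-admissible. Apply Proposition 2 with $K$ enlarged accordingly, decreasing $c_0$ so that $\delta\le c$ and $n\ge4$.

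We have $n\delta^2\ge\nu$. For $T\ge\sqrt n$ we also have $\eta\lambda=c/T\le c\delta$ and $\lambda_T=\lambda/c$. This proves (20). If $r^2>c_0$, then $F(\theta_0)-F(\theta^*)\le K^3B^2/2\le Cr^2$.

For logistic regression, Lemma 2 gives (A1)–(A3). Moreover $\mathbb E|\ell'(x^\top\theta^*,y)|=2\,\mathbb E\sigma'(x^\top\theta^*)$, which is bounded below in terms of $\|\theta^*\|_\Sigma$. This gives (A4). ∎

## Appendix C. Proofs for Section 4

We prove the three parts of Proposition 3 in turn.

**Part 1.** Take $z=\theta^*$. Then $w(U)\le\delta\sqrt d=\sqrt n\,\delta^2$.

**Part 2.** Put $\Lambda=\log(nd)$, $\gamma=1/(nd)$ and $z=(1-\gamma)\theta^*+\gamma\pi$. The vector with entries $q_j=\log(dz_j/\gamma)$ belongs to $\partial g(z)$. It vanishes off the support of $\theta^*$, and its entries lie in $[0,2\Lambda]$. Hence $\lambda\|q\|_*\le\delta$. Also $\|z-\theta^*\|\le2\sqrt K\gamma\le\delta$.

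For $u\in U$,
$$
D_{\mathrm{KL}}(z+u,z)=g(z+u)-g(z)-\langle q,u\rangle\le2\delta^2/\lambda .
$$
Let $\zeta'$ be $\zeta$ with its entries on the support of $\theta^*$ set to zero, and let $a=\sqrt{\Lambda/K}$. The Donsker–Varadhan inequality gives
$$
a\langle\zeta',z+u\rangle\le2\delta^2/\lambda+\log\sum_jz_je^{a\zeta'_j}.
$$
The last term has mean at most $\log(1+\gamma e^{\Lambda/2})\le n^{-1/2}$, and $\mathbb E\langle\zeta',z\rangle=0$. The remaining $k$ coordinates contribute at most $K\sqrt k\,\delta$ to the width. Therefore
$$
w(U)\le K\sqrt k\,\delta+\frac{2\delta^2/\lambda+n^{-1/2}}{a}\le C\sqrt n\,\delta^2 .
$$

**Part 3.** Take $z=\theta^*$, and note that $\|\theta^*\|_F\le\sqrt KB$. The nuclear norm has a subgradient at $\theta^*$ with Frobenius norm $\sqrt k$. Adding $\theta^*$ to it gives $q\in\partial g(z)$ with $\lambda\|q\|_*\le\delta$, for a suitable constant in $\delta$.

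For $u\in U$, decomposability of the nuclear norm gives
$$
\|u\|_{\mathrm{nuc}}-2\sqrt{2k}\,\|u\|_F\le\|\theta^*+u\|_{\mathrm{nuc}}-\|\theta^*\|_{\mathrm{nuc}}\le\delta^2/\lambda+\|\theta^*\|_F\|u\|_F .
$$
So $\|u\|_{\mathrm{nuc}}\le C\sqrt k\,\delta$. Since $\mathbb E\|\zeta\|_{\mathrm{op}}\le C\sqrt{d_1+d_2}$, we get $w(U)\le C\sqrt n\,\delta^2$. ∎

## Appendix D. Proofs for Section 5

We prove Theorem 3. Take $H=I$ and rescale to $\lambda=1$, which leaves $\eta/\alpha$ unchanged. Define $u_t$, $D$ and $E_t$ as in Section 2. Let $\mathbb E_t$ denote expectation given the first $t$ observations, and let $\tau=\eta n=c$. The constant $c\le1$ is chosen in Step 2.

**Step 1:** *Bounding the linearization error.* Write $\gamma_t$ for the stochastic gradient at $\theta_t$. Identity (7) holds with $\gamma_t$ in place of $\nabla f(\theta_t)$. Strong convexity and Young's inequality then give
$$
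\mathbb E[E_{t+1}-E_t]\le-\eta\,\mathbb E[F(\theta_t)-F(z)]+\frac{\eta^2K^2G^2}{2\alpha}.
$$
Here $E_0\le(B+1)\delta$ and $F(z)-F(\theta^*)\le C\delta^2$.

Let $e_t=\nabla F(\theta_t)-(\theta_t-\theta^*)$. By (A1), the Lipschitz property of $\nabla F$ and (21), we have $\|e_t\|\le C(F(\theta_t)-F(\theta^*))$. Summing over $t$ gives
$$
\eta\sum_{t<n}\mathbb E\|e_t\|\le C\big(\delta+\eta G^2/\alpha\big). \tag{25}
$$

**Step 2:** *Splitting the total noise.* Let $\Xi=\frac1n\sum_{t<n}(\nabla F(\theta_t)-\gamma_t)$. The summands are conditionally centered and sub-Gaussian, so $\|\langle\Xi,u\rangle\|_{\psi_2}\le C\|u\|/\sqrt n$.

For $r\ge\delta$, the set $U_r=\{u:\|u\|\le r,\ D(u)\le r^2\}$ is contained in $2(r/\delta)^2U$. By Lemma A1, there is a constant $N\ge1$ such that $\sup_{u\in U_r}\langle\Xi,u\rangle\le Nr^2$ with probability at least $1-2e^{-nr^2}$. On that event, scaling as in (11) gives
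$$\langle\Xi,u\rangle\le N\big(D(u)+r\|u\|+r^2\big)\quad\text{for all }u,$$
and hence
$$
Z:=\max_u\Big(\langle\Xi,u\rangle-ND(u)-\tfrac12\|u\|^2\Big)\le2N^2r^2 .
$$
Integrating this tail gives $\mathbb EZ\le6N^2\delta^2$.

Let $\Xi''$ be the maximizer, and put $\Xi'=\Xi-\Xi''$. Then $\Xi'\in N\partial D(\Xi'')$, so
$$
\langle\Xi',u\rangle\le ND(u)+Z-\tfrac12\|\Xi''\|^2\qquad\text{for all }u. \tag{26}
$$
Taking $u=0$ gives $\|\Xi''\|^2\le2Z$. We set $c=1/N$.

**Step 3:** *Tracking the accumulated gradient.* Define
$$
v_t=q+\eta\sum_{s<t}\nabla F(\theta_s)-\tau\,\mathbb E_t\Xi''.
$$
Then $p_t-q=-v_t+\tau\,\mathbb E_t\Xi'$. Apply (26) at $u_t$ and take conditional expectations. Since $D(u_t)\le\langle p_t-q,u_t\rangle$ and $\tau N=1$, we obtain $\langle v_t,u_t\rangle\le\mathbb E_tZ$.

The function $\psi(v)=(\delta^2+\|v\|^2)^{1/2}$ has gradient $v/\psi(v)$ and Hessian at most $I/\delta$. As $\nabla F(\theta_t)=u_t+(z-\theta^*)+e_t$,
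$$
\mathbb E\psi(v_{t+1})\le\mathbb E\psi(v_t)+\eta\Big(\frac{\mathbb EZ}\delta+\delta+\mathbb E\|e_t\|\Big)+\frac{\mathbb E\|v_{t+1}-v_t\|^2}{2\delta}.
$$
We have $\|\nabla F\|\le K^2$, and the increments of $\mathbb E_t\Xi''$ are orthogonal. Therefore
$$
\sum_{t<n}\mathbb E\|v_{t+1}-v_t\|^2\le K^4/n+\mathbb E\|\Xi''\|^2\le C\delta^2 .
$$
Also $\mathbb E\psi(v_0)\le C\delta$. Summing and using (25) gives $\mathbb E\|v_n\|\le C(\delta+\eta G^2/\alpha)$.

Finally,
$$
\tau(\bar\theta-\theta^*)=v_n-q+\tau\Xi''-\eta\sum_{t<n}e_t .
$$
Thus $\mathbb E\|\bar\theta-\theta^*\|\le C(\delta+\eta G^2/\alpha)$. The bound $W(u)\le K^3\|u\|^2/2$ completes the proof. ∎
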